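\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Lind}{\Lambda^{\mathrm{ind}}}
\newcommand{\Lall}{\Lambda^{\mathrm{all}}}
\newcommand{\Fib}{\mathrm{Fib}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Optimal Size and Quality of $\Lambda$-Positive Spanning Sets for
Direct Search under Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
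\maketitle

\begin{abstract}
Direct search under linear constraints needs $\bigO(p\Lambda^2\epsilon^{-2})$
evaluations when it polls $\Lambda$-positive spanning sets with $p$ directions.
The constructions of Roberts and Royer require bounds or linearly independent
constraints, and their constant $\Lambda$ grows with the condition number
$\kappa$ of the constraints. The analogous constant for interpolation sets
need not depend on conditioning at all.

In this paper, we determine how many polling directions are needed to remove
the condition number. We find the exact number for $m\ge n$ arbitrary
inequalities in $\R^n$. For $m=n$, it is the $(n+3)$rd Fibonacci number minus
one, and there is a sharp transition at the golden ratio $\varphi$: no finite
$\Lambda$ can be guaranteed with $\varphi^n$ directions, whereas $b^n$
directions with $b>\varphi$ give a constant independent of both conditioning
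and dimension. For independent constraints and $2n\le p\le e^{cn}$, we show
that the best constant has order $\kappa\sqrt{n/\log(p/n)}$. In particular, an
explicit set of $2n$ directions improves the known evaluation bound from
$\bigO(\kappa^2n^3\epsilon^{-2})$ to $\bigO(\kappa^2n^2\epsilon^{-2})$.
\end{abstract}

\section{Introduction}

Direct-search methods minimize a function by comparing its value at the current
iterate with its values at finitely many poll points~\cite{Dzahini}. Their
complexity bounds are the product of the number of polling directions and a
factor measuring how well these directions cover the space~\cite{Vicente}.
Without constraints, the balance between the two is well understood: the
positive and negative coordinate directions give $\bigO(n^2\epsilon^{-2})$
evaluations, and no positive spanning set yields a bound of smaller
order~\cite{DVZ}.

With linear inequality constraints, the classical approach polls generators of
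an approximate tangent cone~\cite{KLT,LT}, whose computation requires care in
degenerate cases~\cite{Abramson}. Its complexity analysis assumes a bounded
gradient~\cite{Gratton}. Roberts and Royer~\cite{RR} recently introduced
\emph{$\Lambda$-positive spanning sets} ($\Lambda$-PSSs), for which every short
feasible step is a nonnegative combination of polling directions with
coefficient sum at most $\Lambda$. Such sets yield a bound of
$\bigO(p\Lambda^2\epsilon^{-2})$ evaluations with no assumption on the size of
the gradient. When the nearby constraints are linearly independent with
condition number $\kappa$, Roberts and Royer obtain $p=2n$ and
$\Lambda=\bigO(\kappa n)$. They leave the dependent case open.

The $\Lambda$-PSS property is modeled on $\Lambda$-poisedness in model-based
methods~\cite{Hough}, where coefficients may have either sign. In that setting
conditioning is harmless. By Cramer's rule, $n$ short feasible steps with
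maximal absolute determinant represent all the others with coefficients in
$[-1,1]$. It is then natural to ask whether $\kappa$ can also be removed for
direct search, and with how many directions. This question does not appear to
have been studied. Work on smallest generating sets of cones~\cite{Mayer} puts
no bound on the coefficients. Results on approximating convex bodies by
polytopes with few vertices~\cite{Barvinok,Naszodi} need a well-centered
origin, whereas iterates approach the boundary. Other recent polling strategies
assume a list of vertices~\cite{Li}, or control coefficients through curvature
bounds on a smooth boundary~\cite{Greenstein}.

In this paper, we answer the question exactly. For $m\ge n$ inequalities in
$\R^n$, a constant $\Lambda$ depending only on $n$ and $m$ can be guaranteed if
and only if the number of directions is at least
\begin{equation}\label{eq_P}
 P(n,m):=\sum_{\ell=0}^{n}
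 \binom{m+1-\lceil \ell/2\rceil}{\lfloor \ell/2\rfloor}.
\end{equation}
The construction needs no independence assumption, so it also covers the case
left open in~\cite{RR}. For $m=n$, the threshold is $\Fib_{n+3}-1$, which grows
like $\varphi^n$, and any larger exponential rate suffices to make $\Lambda$
independent of $n$ as well. For small polling sets and independent constraints,
we find the optimal order of $\Lambda$ in terms of $n$, $p$ and $\kappa$. It
shows that the factor $\kappa$ in~\cite{RR} is necessary, while the factor $n$
can be replaced by $\sqrt n$ without adding any direction.

Section~\ref{sec_back} recalls the framework and defines the quantities of
interest. Section~\ref{sec_ind} treats bounds and independent constraints.
Section~\ref{sec_gen} establishes the threshold~\eqref{eq_P}, and
Section~\ref{sec_free} gives dimension-free constants above it.

\paragraph{Notation}
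We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(A)$ for
the ratio of the extreme singular values of $A$. The support function of a
compact set $K$ is $h_K(g):=\max_{v\in K}g^Tv$. For a vector $y$, we denote by
$y^+$ and $y^-$ its positive and negative parts, and by $y_I$ the vector
obtained by zeroing its entries outside $I$. We set $\Fib_1=\Fib_2=1$ for the
Fibonacci numbers, and $\varphi:=(1+\sqrt5)/2$. A $\delta$-net of a set $T$ is
a subset of $T$ within distance $\delta$ of every point of $T$. Any set of unit
vectors in $\R^j$ has a $\delta$-net with at most $(1+2/\delta)^j$ elements.

\section{Direct search and $\Lambda$-positive spanning sets}\label{sec_back}

We consider the problem
\[
 \min_{x\in\Omega}f(x),\qquad
 \Omega:=\{x\in\R^n:A^Tx\le b\},\qquad A\in\R^{n\times m},
\]
where $\Omega$ has nonempty interior, and $f$ has a Lipschitz continuous
gradient and is bounded below on $\Omega$.

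\subsection{Polling sets and complexity}

Given $x\in\Omega$ and a stepsize $\alpha>0$, the feasible steps of length at
most $\alpha$ form the set $\alpha K(A,s)$, where
\[
 K(A,s):=\{v\in\R^n:A^Tv\le s,\ \|v\|\le1\},\qquad
 s:=(b-A^Tx)/\alpha\ge0 .
\]
Constraints at distance at least $\alpha$ from $x$ do not affect this set. All
our upper bounds can therefore be applied to the nearby constraints alone.

\begin{definition}
Let $K$ be a compact convex set containing the origin. A finite set
$\calD\subset K$ is a \emph{$\Lambda$-PSS for $K$} if every $v\in K$ can be
written as $v=\sum_{d\in\calD}c_dd$ with $c_d\ge0$ and $\sum_dc_d\le\Lambda$.
We call $\sum_dc_d$ the \emph{cost} of the representation.
\end{definition}

For $K=K(A,s)$, this is \cite[Definition 4.4]{RR} applied to $\alpha\calD$,
with directions of length at most $\alpha$. Feasible directions of length at
most $d_{\max}\alpha$, with $d_{\max}\ge1$, reduce to this case by rescaling,
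which multiplies $\Lambda$ by $d_{\max}$.

At iteration $k$, direct search looks for $d\in\calD_k$ with
$f(x_k+\alpha_kd)<f(x_k)-\frac\sigma2\alpha_k^2$, where $\sigma>0$ is fixed. If
there is one, it moves to that point and enlarges the stepsize by a fixed
factor, up to a cap $\alpha_{\max}$. Otherwise, it shrinks the stepsize by a
fixed factor. Stationarity is measured by
$\pi(x):=\max\{-\nabla f(x)^Tv:x+v\in\Omega,\ \|v\|\le1\}$.

\begin{theorem}[Theorem 4.7, \cite{RR}]\label{thm_wcc}
If every $\calD_k$ is a $\Lambda$-PSS with at most $p$ elements, then, as
$\epsilon\to0$, direct search reaches $\pi(x_k)\le\epsilon$ within
$\bigO(\Lambda^2\epsilon^{-2})$ iterations and
$\bigO(p\Lambda^2\epsilon^{-2})$ evaluations.
\end{theorem}

We will often use the following dual form of the definition.

\begin{lemma}\label{lem_dual}
A finite set $\calD\subset K$ is a $\Lambda$-PSS for $K$ if and only if, for
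every $g$ with $h_K(g)>0$, some $d\in\calD$ satisfies
$g^Td\ge h_K(g)/\Lambda$.
\end{lemma}
\begin{proof}
The definition says that
$K\subset\Lambda\operatorname{conv}(\calD\cup\{0\})$. An inclusion of compact
convex sets is equivalent to the inequality between their support functions.
\end{proof}

Thus $\Lambda$ measures precisely what a failed poll certifies. If $\alpha=1$
and $\calD$ is not a $\Lambda$-PSS, we can choose and scale $g$ so that
$\max_{d\in\calD}g^Td\le\sigma/2<h_K(g)/\Lambda$. For an objective that is
linear on the polling region with gradient $-g$, the poll then fails although
$\pi(x)>\Lambda\sigma/2$.

\subsection{Best achievable constants}

Let $\Lambda_p(K)$ be the infimum of all $\Lambda$ such that $K$ has a
$\Lambda$-PSS with at most $p$ elements, where $\inf\emptyset=\infty$. We study
the worst-case values
\begin{align*}
 \Lind(n,p,\kappa)&:=\sup\{\Lambda_p(K(A,s)):
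   A\text{ has independent columns},\ \kappa(A)\le\kappa\},\\
 \Lall(n,m,p)&:=\sup\{\Lambda_p(K(A,s)):A\in\R^{n\times m}\},
\end{align*}
both taken over all $s\ge0$ for which $K(A,s)\subset\R^n$ has nonempty
interior. In this notation, \cite[Theorem 5.8]{RR} gives
$\Lind(n,2n,\kappa)\le\kappa n$.

\section{Small polling sets}\label{sec_ind}

In this section, we find the order of $\Lind(n,p,\kappa)$. We begin with
bounds, to which the upper estimate for independent constraints reduces.

\subsection{Bound constraints}

Suppose that $\Omega$ is a box and that $\alpha$ is at most half its shortest
side, which can be enforced through $\alpha_{\max}$. At most one bound per
variable is then relevant. Up to reflections, the set of feasible steps is
\[
 K_s:=\{y\in\R^n:y\ge-s,\ \|y\|\le1\},\qquad s\in[0,1]^n .
\]
Shortened coordinate directions give $\Lambda=n$ when all $s_i$ are small and
positive. We replace the very short directions by a single one that moves to
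all the corresponding bounds at once, and we rotate the others.

Let $I:=\{i:s_i<1/\sqrt n\}$, let $J$ be its complement, and let $\ell:=|J|$.
Let $u_1,\dots,u_\ell$ be the discrete Hartley basis of $\R^J$, with entries
$\ell^{-1/2}(\cos(2\pi jk/\ell)+\sin(2\pi jk/\ell))$. This basis is
orthonormal, and $\|u_j\|_\infty\le\sqrt{2/\ell}$. We set
\begin{equation}\label{eq_box}
 \calD:=\{e_i:i\in I\}\cup\{-s_I\}\cup
 \bigl\{\pm\sqrt{\ell/(2n)}\,u_j:j=1,\dots,\ell\bigr\},
\end{equation}
omitting $-s_I$ if $I$ is empty.

\begin{theorem}\label{thm_box}
The set~\eqref{eq_box} has at most $2n$ elements and is a $4\sqrt n$-PSS for
$K_s$.
\end{theorem}
\begin{proof}
The size is $2n$ if $I=\emptyset$, and at most $|I|+1+2\ell\le2n$ otherwise.
We have $\|s_I\|\le1$, and the entries of $\sqrt{\ell/(2n)}\,u_j$ are at most
$1/\sqrt n$ in absolute value. Hence $\calD\subset K_s$. Any $y\in K_s$
satisfies
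\[
 y=-s_I+\sum_{i\in I}(y_i+s_i)e_i+\sum_{j=1}^{\ell}(u_j^Ty)u_j ,
\]
where $y_i+s_i\ge0$. By the Cauchy--Schwarz inequality, the resulting cost is
at most
\[
 1+\|s_I\|_1+\sqrt n\,\|y_I\|+\sqrt{2n}\,\|y_J\|
 \le1+\sqrt n+\sqrt{3n}\le4\sqrt n.\qedhere
\]
\end{proof}

For larger polling sets, we use the $\varepsilon$-net
theorem~\cite{Blumer,Haussler}, as Nasz\'odi~\cite{Naszodi} does for centered
bodies. Given a probability measure on a compact set $Q\subset\R^n$ and
$\varepsilon\le1/2$, it provides
$\bigO(n\varepsilon^{-1}\log\varepsilon^{-1})$ points of $Q$ such that every
closed half-space of measure at least $\varepsilon$ contains one of them.

\begin{lemma}\label{lem_large}
There is an absolute constant $C_0$ such that, for every integer
$1\le k\le n$, the set $K_s$ has a $C_0\sqrt{n/k}$-PSS with at most
$ne^{C_0k}$ elements.
\end{lemma}
\begin{proof}
Both $K_0=\{y\ge0:\|y\|\le1\}$ and
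$Q:=\{z\in\R^J:|z_i|\le s_i\ \forall i,\ \|z\|\le1\}$ are subsets of $K_s$.
Every $y\in K_s$ decomposes as
\[
 y=-s_I+\bigl[(y+s)_I+y_J^+\bigr]-y_J^-\ \in\ -s_I+2K_0+Q .
\]
It therefore suffices to treat $K_0$ and $Q$.

For $K_0$, split the indices into $\lceil n/k\rceil$ blocks of size at most
$k$. For each nonempty subset $S$ of a block, take a $1$-net of the nonnegative
unit vectors supported in $S$. This uses at most $n4^k$ vectors. Given $g$, we
have $h_{K_0}(g)=\|g^+\|$, and the positive entries of $g$ in some block form a
set $S$ with $\|g_S\|\ge\|g^+\|/\sqrt{\lceil n/k\rceil}$. The net for $S$
contains $d$ with $g^Td\ge\|g_S\|/2$. By Lemma~\ref{lem_dual}, we have a
$2\sqrt{\lceil n/k\rceil}$-PSS for $K_0$.

For $Q$, let $\xi$ be standard Gaussian in $\R^J$, and let $\psi_i(\xi)$ be the
projection of $\xi_i/\sqrt n$ onto $[-s_i,s_i]$. Fix $g$ with $h:=h_Q(g)>0$.
We claim that
\begin{equation}\label{eq_tail}
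 \Prob(\xi\in E)\ge\frac{e^{-k}}{64},\qquad
 E:=\Bigl\{\xi:\|\xi\|\le4\sqrt n,\ g^T\psi(\xi)\ge\frac h6\sqrt{k/n}\Bigr\}.
\end{equation}
By symmetry, we may assume that $g\ge0$ and $h=g^Tz$ with $0\le z\in Q$. Let
$\lambda:=\sqrt k\,z$ and $\Delta:=\psi(\xi+\lambda)-\psi(\xi-\lambda)\ge0$.
If $|\xi_i|\le1$, then $\xi_i/\sqrt n\in[-s_i,s_i]$ because $i\in J$. Since
$\lambda_i/\sqrt n\le s_i$, one of the points $(\xi_i\pm\lambda_i)/\sqrt n$
also lies in this interval, and so $\Delta_i\ge\sqrt{k/n}\,z_i$. As
$\Prob(|\xi_i|>1)<1/3$, Markov's inequality applied to
$\sum_{i:|\xi_i|>1}g_iz_i$ gives
\[
 \Prob\Bigl(g^T\Delta\ge\frac h3\sqrt{k/n}\Bigr)\ge\frac12 .
\]
Now $g^T\Delta=g^T\psi(\xi+\lambda)+g^T\psi(-\xi+\lambda)$ is a sum of two
identically distributed terms. The first is therefore at least
$\frac h6\sqrt{k/n}$ with probability at least $1/4$. Since
$\Prob(\|\xi\|^2>8n)\le1/8$ and $\|\lambda\|\le\sqrt k\le\sqrt n$, we get
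$\Prob(\xi+\lambda\in E)\ge1/8$. The Cauchy--Schwarz inequality applied to the
ratio of Gaussian densities gives
$\Prob(\xi+\lambda\in E)^2\le e^{\|\lambda\|^2}\Prob(\xi\in E)$, which
proves~\eqref{eq_tail}.

Conditioned on $\|\xi\|\le4\sqrt n$, the vector $\psi(\xi)/4$ lies in $Q$. We
apply the $\varepsilon$-net theorem to its law with $\varepsilon=e^{-k}/64$.
By~\eqref{eq_tail} and Lemma~\ref{lem_dual}, the resulting $\bigO(nke^k)$
points form a $24\sqrt{n/k}$-PSS for $Q$.
\end{proof}

\subsection{Independent linear inequality constraints}

A change of variables extends both constructions.

\begin{lemma}\label{lem_transfer}
If $A$ has linearly independent columns, then
$\Lambda_p(K(A,s))\le\kappa(A)\,\Lambda_p(K_{s'})$ for some $s'\in[0,1]^n$.
\end{lemma}
\begin{proof}
Scale $(A,s)$ so that $\|A\|=1$. Append to $A$ an orthonormal basis of
$\ker A^T$, with right-hand sides equal to $1$, and truncate all right-hand
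sides at $1$ to obtain $s'$. This changes neither $K:=K(A,s)$ nor $\kappa(A)$,
and $A$ is now invertible. If $v\in K$, then $-A^Tv\in K_{s'}$. If
$d\in K_{s'}$, then $-A^{-T}d/\kappa(A)\in K$. The latter map thus turns a
$\Lambda$-PSS for $K_{s'}$ into a $\kappa(A)\Lambda$-PSS for $K$.
\end{proof}

For the lower bound, we need a subspace that is far from all sparse vectors, in
the spirit of Kashin~\cite{Kashin}, yet meets every large face of the orthant.

\begin{lemma}\label{lem_V}
There is an absolute constant $\delta>0$ such that, for all large $n$, some
matrix $V$ with $n$ columns and $\|V\|\le1$ has the following properties:
\begin{enumerate}
\item[(a)] $\|Vy\|\ge\delta\|y\|$ whenever $\|y\|_1\le\delta\sqrt n\,\|y\|$;
\item[(b)] every set of at least $7n/8$ indices contains the support of a
nonzero $y\ge0$ with $Vy=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be a standard Gaussian $\ell\times n$ matrix with
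$\ell=\lfloor n/32\rfloor$, and let $V:=W/(2\sqrt n)$. It is standard that
$\|V\|\le1$ with probability tending to one. We show the same for (a) and (b).

For a closed set $T$ of unit vectors, Gordon's inequality~\cite{Gordon} and
Gaussian concentration give $\min_{y\in T}\|Wy\|\ge\sqrt{\ell-1}-w(T)-t$ with
probability at least $1-e^{-t^2/2}$. Here $w(T):=\mathbb E\,h_T(\xi)$ with
$\xi$ standard Gaussian. For $T=\{y:\|y\|=1,\ \|y\|_1\le\delta\sqrt n\}$ and
any $a>0$, splitting each $|\xi_i|$ at level $a$ gives
\[
 w(T)\le\sqrt n\,\Bigl(a\delta+\bigl[\mathbb E\max(|\xi_1|-a,0)^2\bigr]^{1/2}\Bigr).
\]
This is at most $\sqrt n/20$ if we choose $a$ large and then $\delta\le1/40$
small. Taking $t=\sqrt n/20$ yields $\min_T\|Vy\|\ge1/40$ for large $n$, hence
(a).

By Wendel's theorem~\cite{Wendel}, the convex hull of $j$ given columns of $W$
misses the origin with probability $2^{1-j}\sum_{i<\ell}\binom{j-1}{i}$. For
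$j=\lceil7n/8\rceil$, the entropy bound on binomial sums shows that this is at
most $2^{1-0.875n+0.21n}$, and that there are at most $2^{0.55n}$ sets of $j$
columns. A union bound gives (b).
\end{proof}

\begin{theorem}\label{thm_ind}
There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$ and
$2n\le p\le e^{cn}$,
\[
 c\,\kappa\sqrt{\frac{n}{\log(p/n)}}\ \le\ \Lind(n,p,\kappa)\ \le\
 C\,\kappa\sqrt{\frac{n}{\log(p/n)}} .
\]
\end{theorem}
\begin{proof}
For the upper bound, combine Lemma~\ref{lem_transfer} with
Theorem~\ref{thm_box} if $\log(p/n)<C_0$, and otherwise with
Lemma~\ref{lem_large} for $k=\lfloor\log(p/n)/C_0\rfloor$.

For the lower bound, let $k:=\lceil16\log(16p/n)\rceil$. If $c$ is small
enough, then $2n\le p\le e^{cn}$ implies that $n$ is large enough for
Lemma~\ref{lem_V} and that $k\le\delta^2n$. Define
\[
 H:=\bigl(\kappa^{-2}\,\mathrm{Id}+(1-\kappa^{-2})V^TV\bigr)^{1/2}.
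\]
The eigenvalues of $H$ lie in $[1/\kappa,1]$, and $\|Hy\|\ge\|Vy\|$ for all
$y$. Thus $A:=-H^{-1}$ satisfies $\kappa(A)\le\kappa$, and
$K(A,0)=\{Hy:y\ge0,\ \|Hy\|\le1\}$.

Let $\{Hz_1,\dots,Hz_p\}$ be a $\Lambda$-PSS for this set. Delete each index in
$\{1,\dots,n\}$ independently with probability $1/16$. Then, for each $z_j$
whose support has more than $k$ elements and is still intact, delete one index
of that support. The expected number of deletions is at most
$n/16+pe^{-k/16}\le n/8$. Hence there is a set $S$ of at least $7n/8$ indices
such that every $z_j$ supported in $S$ has at most $k$ nonzero entries.
Lemma~\ref{lem_V}(a) applies to these vectors and gives
\[
 \|z_j\|_1\le\sqrt k\,\|z_j\|\le\sqrt k\,\|Vz_j\|/\delta\le\sqrt k/\delta .
\]
By Lemma~\ref{lem_V}(b), there is $y\ge0$ supported in $S$ with $Vy=0$ and
$\|y\|=\kappa$. Then $\|Hy\|=1$, so $y=\sum_jc_jz_j$ with cost at most
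$\Lambda$. Since all $z_j$ are nonnegative, only those supported in $S$ can
appear. Moreover, $\|y\|_1>\delta\sqrt n\,\kappa$ by Lemma~\ref{lem_V}(a).
Therefore $\delta\sqrt n\,\kappa\le\Lambda\sqrt k/\delta$, and the result
follows from $k=\bigO(\log(p/n))$.
\end{proof}

\begin{corollary}\label{cor_ind}
If $A$ has $m$ linearly independent columns, then $K(A,s)$ has a
$\Lambda$-PSS with at most $2n$ elements and
$\Lambda=4\kappa(A)\sqrt m+\sqrt{n-m}$. Moreover, if $n\ge2$ and
$\kappa^2n^2\le e^{cn}$, then
\[
 \min_p\ p\,\Lind(n,p,\kappa)^2=\Theta(\kappa^2n^2).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm_box} and the map of Lemma~\ref{lem_transfer} within the
range of $A$, and add an orthonormal basis of $\ker A^T$ and its negative. This
proves the first claim and the upper bound in the second. For the lower bound,
use Theorem~\ref{thm_ind} when $2n\le p\le e^{cn}$, and $\Lind\ge1$ when
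$p>e^{cn}$. For $p<2n$, note that $\Lind$ is nonincreasing in $p$ and is
infinite for $p<n$.
\end{proof}

The value in \cite[Theorem 5.8]{RR} is $m\kappa(A)+\sqrt{n-m}$. If the nearby
constraints are always independent with condition number at most $\kappa$, the
evaluation bound of Theorem~\ref{thm_wcc} thus drops from
$\bigO(\kappa^2n^3\epsilon^{-2})$ to $\bigO(\kappa^2n^2\epsilon^{-2})$. For
bound constraints, we recover the $\bigO(n^2\epsilon^{-2})$ rate
of~\cite{Gratton} without assuming a bounded gradient.

\section{Removing the condition number}\label{sec_gen}

We now allow any $m\ge n$ constraints, and determine when $\Lall(n,m,p)$ is
finite. A planar example indicates which directions are needed.

\begin{example}
Let $\Omega=\{x\in\R^2:x_2\ge\tau|x_1|\}$ with $\tau>0$ small, and let $x=0$.
With the two unit generators of this cone, representing $e_2$ costs more than
$1/\tau$. Their negatives are infeasible and do not help. Adding $e_2$ itself
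gives $\Lambda\le\sqrt2$ for every $\tau$. The extra direction generates a
\emph{section} of the cone, namely its intersection with a line that stays away
from both extreme rays.
\end{example}

\subsection{Counting extreme rays}

For $0\le\ell\le m$, let
$G(m,\ell):=\binom{m-\lceil\ell/2\rceil}{\lfloor\ell/2\rfloor}$, and let
$G(m,\ell):=0$ for other $\ell$. Define
\[
 M(m,\ell):=G(m,\ell)+G(m-1,\ell-1).
\]
These numbers come from Gale's evenness condition~\cite{Gale}. Given nodes
$t_1<\dots<t_m$ and $Z\subset\{1,\dots,m\}$, let
$q_Z(t):=\prod_{i\in Z}(t-t_i)$. This polynomial is nonnegative at all nodes
exactly when $Z$ is a disjoint union of pairs $\{i,i+1\}$ and possibly $\{1\}$.
There are $G(m,\ell)$ such sets of size $\ell$. It is nonpositive at all nodes
exactly when $m\in Z$ and $Z\setminus\{m\}$ has this form. For $\ell<m$, the
number of sets of size $\ell$ for which $q_Z$ does not change sign on the nodes
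is therefore $M(m,\ell)$.

Pascal's rule gives $G(m+1,\ell)=G(m,\ell)+G(m-1,\ell-2)$. Substituting this
into $P(n,m)=\sum_{\ell\le n}G(m+1,\ell)$ and into $M(m+1,n)$, we obtain
\begin{equation}\label{eq_Pid}
 P(n,m)=G(m,n)+\sum_{\ell=0}^{n-1}M(m,\ell)
       =M(m+1,n)+\sum_{\ell=0}^{n-2}M(m,\ell).
\end{equation}
The same rule gives $\sum_\ell G(m,\ell)=\Fib_{m+2}$ by induction, and hence
$P(n,n)=\Fib_{n+3}-1$.

For a polyhedral cone $\calC$, let $\ext(\calC)$ be the set of unit vectors in
its one-dimensional faces. If $\calC$ is pointed, these are its unit extreme
rays. Otherwise, there are at most two of them.

\begin{lemma}[Upper bound theorem, \cite{McMullen}]\label{lem_ubt}
A pointed cone defined by $m\ge k$ inequalities in a space of dimension $k$ has
at most $M(m,k-1)$ extreme rays.
\end{lemma}

The usual statement concerns polytopes, and hence full-dimensional cones. If
the cone has codimension $j$, at least $j$ of the inequalities vanish on it and
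can be dropped within its span. The bound then follows from
$M(m-1,\ell-1)\le M(m,\ell)$.

\subsection{Polling sets from sections of a cone}

To handle the slacks, we lift $K:=K(A,s)$ to the cone
\begin{equation}\label{eq_cone}
 \calC:=\{(v,t)\in\R^{n+1}:A^Tv\le ts\}.
\end{equation}
If $(d,t)\in\calC$ is a unit vector, then $A^Td\le ts\le s$, so $d\in K$. If
$v\in K$, then $(v,1)$ lies in $\calC$ and has norm at most $\sqrt2$. It is
therefore enough to represent the vectors $(v,1)$ by unit vectors of $\calC$,
and then to drop the last coordinate.

\begin{theorem}\label{thm_upper}
Let $m\ge n$ and $P:=P(n,m)$. For every $A\in\R^{n\times m}$ and $s\ge0$, the
set $K(A,s)$ has a $\Lambda$-PSS with at most $P$ elements and
$\Lambda=2(6P)^{n+1}$.
\end{theorem}
\begin{proof}
Suppose first that $A$ has rank $n$, so that the lineality space of $\calC$ has
dimension at most one. Starting from $E_{n+1}:=\R^{n+1}$, we build subspaces
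$E_k$ of dimension $k$ and set $\calC_k:=\calC\cap E_k$. Given $E_k$ with
$k\ge1$, pick a unit vector $\bar w_k\in E_k$, taking $\bar w_{n+1}=e_{n+1}$.
Choose $w_k\in E_k$ such that
\begin{equation}\label{eq_plank}
 \|w_k-\bar w_k\|\le\frac12,\qquad
 |w_k^Tr|\ge\frac1{3P}\quad\text{for all }r\in\ext(\calC_k),
\end{equation}
and let $E_{k-1}:=E_k\cap w_k^\perp$. Such a choice is possible. Indeed,
$|\ext(\calC_k)|\le P$ by Lemma~\ref{lem_ubt} and~\eqref{eq_Pid}, so the
excluded slabs have total width at most $2/3$. By Bang's theorem~\cite{Bang},
slabs of total width less than one cannot cover a ball of diameter one.
By~\eqref{eq_plank}, $w_{n+1}$ is not orthogonal to any line contained in
$\calC$. Hence $\calC^+:=\{z\in\calC:w_{n+1}^Tz\ge0\}$ and
$\calC_1,\dots,\calC_n$ are pointed.

Let $z\in\calC_k$ with $w_k^Tz\ge0$. Each unit extreme ray of the pointed cone
$\{y\in\calC_k:w_k^Ty\ge0\}$ either lies in $\calC_{k-1}$, or belongs to
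$\ext(\calC_k)$ and has positive inner product with $w_k$. Thus
$z=z'+\sum_rc_rr$, with $z'\in\calC_{k-1}$, $c_r\ge0$, and $r$ ranging over the
rays of the second kind. Taking the inner product with $w_k$ gives
\begin{equation}\label{eq_step}
 \sum_rc_r\le3P\,w_k^Tz\le5P\|z\|,\qquad\text{and so}\qquad
 \|z'\|\le(1+5P)\|z\| .
\end{equation}
If $k\le n$ and $w_k^Tz<0$, the same argument applies with $-w_k$.

For $v\in K$, the vector $z=(v,1)$ satisfies $w_{n+1}^Tz\ge1-\sqrt2/2>0$.
Applying~\eqref{eq_step} for $k=n+1,\dots,1$ represents it at cost at most
$\sqrt2(1+5P)^{n+1}$. Since $\calC_n$ is a face of $\calC^+$, the only vectors
used belong to $\ext(\calC^+)$ or to $\ext(\calC_k)$ with $k\le n-1$. By
Lemma~\ref{lem_ubt} and~\eqref{eq_Pid}, their number is at most
\[
 M(m+1,n)+\sum_{\ell=0}^{n-2}M(m,\ell)=P .
\]

Suppose now that $A$ has rank $j<n$. Every $v\in K$ is the sum of a vector of
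$K$ in the range of $A$ and a vector in the unit ball of $\ker A^T$, and this
ball is contained in $K$. We use the construction above in the range of $A$. In
$\ker A^T$, we use the $n-j+1$ vertices of a regular simplex inscribed in the
ball, which form an $(n-j)$-PSS. The total cost is at most
$\sqrt2(6P)^n+n\le2(6P)^{n+1}$. If $j=0$, the size is $n+1\le P$. If $j\ge1$,
it is at most $P(j,m)+n-j+1\le P$, because $G(m+1,\ell)\ge2$ for
$2\le\ell\le n$.
\end{proof}

\subsection{A matching lower bound}

We now show that no direction can be saved. Identify $v\in\R^n$ with the
polynomial $v(t)=\sum_{\ell=0}^{n-1}v_\ell t^\ell$. For $\tau\in(0,1)$,
consider the nodes $t_i:=\tau^{m+1-i}$ and the set
\begin{equation}\label{eq_Ktau}
 K^\tau:=\{v\in\R^n:\|v\|\le1,\ v(t_i)\ge-t_i^n\ \text{ for }i=1,\dots,m\}.
\end{equation}
The origin is interior to $K^\tau$. The constraint matrix is a Vandermonde
matrix up to sign, so any $n$ of the constraints are linearly independent.

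\begin{theorem}\label{thm_lower}
If $m\ge n$ and $p<P(n,m)$, then $\Lambda_p(K^\tau)\to\infty$ as $\tau\to0$.
\end{theorem}
\begin{proof}
Suppose that, for a fixed $\Lambda$ and along a sequence $\tau\to0$, the set
$K^\tau$ has a $\Lambda$-PSS $\{d^1,\dots,d^p\}$, which depends on $\tau$.
Passing to a subsequence, we may assume that all the limits
\[
 \omega_i^j:=\lim_{\tau\to0}d^j(t_i)/t_i^n\in[-1,\infty]
\]
exist. We call $\omega^j=(\omega_1^j,\dots,\omega^j_m)$ the \emph{profile} of
$d^j$, and we will exhibit $P(n,m)$ distinct profiles. We use throughout that
$|t_i-t_l|\sim\max(t_i,t_l)$ for $i\ne l$.

Consider the sets $Z\subset\{1,\dots,m\}$ of the following two types, each with
a target vector $u$ and a linear functional $\phi$.
\begin{enumerate}
\item[(i)] $|Z|=\ell<n$, and $\chi q_Z\ge0$ at all nodes for some
$\chi\in\{\pm1\}$. We set $u:=\chi q_Z/2$ and $\phi(v):=\chi v_\ell$.
\item[(ii)] $|Z|=n$, and $q_Z\ge0$ at all nodes. We set $u:=q_Z-t^n$ and
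$\phi(v):=-v(t_z)/t_z^n$, where $z:=\max Z$.
\end{enumerate}
By~\eqref{eq_Pid}, there are exactly $P(n,m)$ such sets. In both cases,
$u\in K^\tau$ for small $\tau$, $u(t_i)\le0$ for $i\in Z$, $\phi(u)\ge1/2$, and
$\phi\le1$ on $K^\tau$.

Fix $Z$, and write $u=\sum_jc_jd^j$ with cost at most $\Lambda$. Some $j$
satisfies $c_j\phi(d^j)\ge1/(2p)$. Along a further subsequence, which does not
change the profiles, this $j$ is independent of $\tau$. Let $d:=d^j$ and
$\omega:=\omega^j$. Then
\begin{equation}\label{eq_select}
 c_j\ge\frac1{2p}\qquad\text{and}\qquad\phi(d)\ge\frac1{2p\Lambda}.
\end{equation}
For $i\in Z$, feasibility of the other directions gives
$c_jd(t_i)\le u(t_i)+\Lambda t_i^n\le\Lambda t_i^n$. Hence
$|d(t_i)|=\bigO(t_i^n)$, and $\omega_i$ is finite for all $i\in Z$.

Now let $k\notin Z$. The divided difference of $d$ on the nodes indexed by
$Z\cup\{k\}$ equals
\begin{equation}\label{eq_divdiff}
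 \frac{d(t_k)}{q_Z(t_k)}+\sum_{i\in Z}T_i,\qquad\text{where}\quad
 T_i:=\frac{d(t_i)}{\prod_{l\in(Z\cup\{k\})\setminus\{i\}}(t_i-t_l)} .
\end{equation}

Suppose that $Z$ has type (i). The denominator of $T_i$ is at least
$(1+o(1))t_i^\ell$ in absolute value, so $T_i\to0$. By the mean value theorem
for divided differences and $\|d\|\le1$, the quantity~\eqref{eq_divdiff} equals
$d_\ell+\bigO(\tau)$. By~\eqref{eq_select}, $|d(t_k)/q_Z(t_k)|$ is thus bounded
away from zero. As $|q_Z(t_k)|\ge(1+o(1))t_k^\ell$ and $\ell<n$, we get
$\omega_k=\infty$. Therefore
\begin{equation}\label{eq_type1}
 Z=\{i:\omega_i<\infty\}.
\end{equation}

Suppose that $Z$ has type (ii). Then~\eqref{eq_divdiff} vanishes because
$\deg d<n$, and $\omega_z<0$ by~\eqref{eq_select}. For
$i\in Z\setminus\{z\}$, the denominator of $T_i$ has $n$ factors, one of which
is $t_i-t_z$. Hence $|T_i|=\bigO(t_i/t_z)\to0$. There are two cases.
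\begin{itemize}
\item If $k<z$, then $T_z\to\omega_z$, so $d(t_k)/q_Z(t_k)\to-\omega_z>0$.
Since $q_Z(t_k)\ge(1+o(1))t_k^{n-1}t_z$, we get $\omega_k=\infty$.
\item If $k>z$, then $|T_z|=\bigO(t_z/t_k)\to0$. Since $q_Z(t_k)\sim t_k^n$, we
get $\omega_k=0$.
\end{itemize}
Therefore
\begin{equation}\label{eq_type2}
 z=\max\{i:\omega_i\ne0\}\qquad\text{and}\qquad
 Z=\{i\le z:\omega_i<\infty\}.
\end{equation}

The profile has fewer than $n$ finite entries for type (i), and at least $n$
for type (ii). It thus determines the type, and then $Z$ itself
by~\eqref{eq_type1} or~\eqref{eq_type2}. Distinct sets $Z$ give distinct
profiles, so $p\ge P(n,m)$, a contradiction.
\end{proof}

Theorems~\ref{thm_upper} and~\ref{thm_lower} together give our main result.

\begin{corollary}\label{cor_main}
For $m\ge n\ge1$, we have $\Lall(n,m,p)<\infty$ if and only if $p\ge P(n,m)$.
Likewise, $\sup_\kappa\Lind(n,p,\kappa)<\infty$ if and only if
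$p\ge\Fib_{n+3}-1$.
\end{corollary}

For $n=1,\dots,6$, the values of $P(n,n)$ are $2,4,7,12,20,33$. A
condition-free construction with $2n$ directions for independent constraints
therefore exists only for $n\le2$. With many constraints, we have $P(2,m)=m+2$,
$P(3,m)=2m+1$, and $P(n,m)=\Theta(m^{\lfloor n/2\rfloor})$ for fixed $n$.

For comparison, one could also obtain a condition-free set from the classical
conformal decomposition of $(A^Tv,v)$ into at most $n$ elementary
vectors~\cite{Rockafellar}. That route gives $\Lambda=n$ but uses up to
$2\binom{m+n}{n-1}$ directions, which is $4^{n+o(n)}$ for $m=n$ and has order
$m^{n-1}$ for fixed $n$.

\section{Dimension-free constants above the threshold}\label{sec_free}

The constant in Theorem~\ref{thm_upper} is very large. In this section, we show
that an arbitrarily small increase in the exponential growth rate of the size
makes it independent of $n$ when $m=\bigO(n)$. We again use sections of the
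cone~\eqref{eq_cone}, now chosen at random. The link between random sections
and angles of faces is classical~\cite{Grunbaum}.

Fix $m\ge n$ and $\eta\in(0,1]$, and define
\begin{equation}\label{eq_params}
 \mu:=\frac{2m}{\eta n}\ge2,\qquad
 \theta:=\Bigl(1+\frac{2\log\mu}{\eta n}\Bigr)^{-1/2},\qquad
 \rho:=\sqrt{1-\theta^2}.
\end{equation}
Note that $\theta^{-n}\le\mu^{1/\eta}$. We call a unit vector $u$ of a face $F$
of $\calC$ \emph{deep in $F$} if $F$ contains the ball of $\spn F$ with center
$u$ and radius $\rho$. The cone $\calC$ counts as one of its own faces. We
first show that it suffices to approximate deep vectors.

\begin{lemma}\label{lem_deep}
Given $g\in\R^{n+1}$, let $h(F):=\max\{g^Tz:z\in F,\ \|z\|\le1\}$, and suppose
that $h(\calC)>0$. There is a face $F$ such that the orthogonal projection
$g_F$ of $g$ onto $\spn F$ satisfies $\|g_F\|\ge\theta^nh(\calC)$, and
$g_F/\|g_F\|$ is deep in $F$.
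\end{lemma}
\begin{proof}
Choose a face $F$ maximizing $\theta^{\dim F}h(F)$. Then $\dim F\ge1$, and so
$h(F)\ge\theta^nh(\calC)$. Every proper face $F'$ of $F$ satisfies
$h(F')\le\theta h(F)$. The maximizer $u$ defining $h(F)$ therefore lies in the
relative interior of $F$, which gives $u=g_F/\|g_F\|$ and $h(F)=\|g_F\|$. Any
$z$ in the relative boundary of $F$ satisfies
$u^Tz=g^Tz/h(F)\le\theta\|z\|$. Hence
\[
 \|u-z\|^2\ge1-2\theta\|z\|+\|z\|^2\ge\rho^2.\qedhere
\]
\end{proof}

Let $E_1\subset\dots\subset E_{n+1}=\R^{n+1}$, with $\dim E_k=k$, be a random
chain of subspaces with rotation-invariant law, and set
\begin{equation}\label{eq_R}
 \mathcal R:=\bigcup_{k=1}^{n+1}\ext(\calC\cap E_k).
\end{equation}

\begin{lemma}\label{lem_random}
We have $|\mathcal R|\le2P(n,m)$. If $u$ is deep in $F$, then, with probability
at least $e^{-2\eta n}/6$, some $r\in\mathcal R\cap F$ satisfies
$u^Tr\ge\sqrt{\eta/3}$.
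\end{lemma}
\begin{proof}
By Lemma~\ref{lem_ubt}, the $k$th set in~\eqref{eq_R} has at most
$\max(2,M(m,k-1))$ elements. By~\eqref{eq_Pid}, the total is at most
$1+P(n,m)+G(m-1,n-1)$. This is at most $2P(n,m)$, because
$G(m-1,n-1)\le G(m+1,n-1)<P(n,m)$.

Let $j:=\dim F$. Almost surely, $E_{n+2-j}\cap\spn F$ is a line. By rotation
invariance, it has the law of $\R\xi$ with $\xi$ standard Gaussian in $\spn F$.
If $\xi\in F$, then $F\cap E_{n+2-j}$ is a one-dimensional face of
$\calC\cap E_{n+2-j}$, and so $\xi/\|\xi\|\in\mathcal R$.

Write $\xi=\zeta u+\xi'$ with $\xi'\perp u$, so that $\zeta$ and $\xi'$ are
independent. Within its span, $F$ is given by at most $m$ inequalities
$\nu_i^Tz\ge0$ with unit vectors $\nu_i\in\spn F$. Since $u$ is deep, we have
$\nu_i^Tu\ge\rho$, and so $\nu_i^T\xi'$ has variance at most $\theta^2$. With
$T:=\sqrt{\eta n}$, consider the event
\begin{equation}\label{eq_event}
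 \zeta\ge T,\qquad\|\xi'\|^2\le2n,\qquad
 |\nu_i^T\xi'|\le\rho T\ \text{ for all }i .
\end{equation}
On this event, $\xi\in F$ and
$u^T\xi/\|\xi\|\ge T/\sqrt{T^2+2n}\ge\sqrt{\eta/3}$.

It remains to bound the probability of~\eqref{eq_event}. From
$(T+y)^2/2\le T^2+y^2$ we get $\Prob(\zeta\ge T)\ge e^{-T^2}/3$. Markov's
inequality gives $\Prob(\|\xi'\|^2\le2n)\ge1/2$. By~\eqref{eq_params},
\[
 \Prob(|\nu_i^T\xi'|>\rho T)\le\exp\bigl(-\rho^2T^2/(2\theta^2)\bigr)=1/\mu .
\]
\v{S}id\'ak's inequality~\cite{Sidak} states that a symmetric slab and a
symmetric convex set are nonnegatively correlated under a centered Gaussian
law. Applying it once for each $i$, the probability of~\eqref{eq_event} is at
least
\[
 \tfrac16e^{-\eta n}(1-1/\mu)^m\ge\tfrac16e^{-\eta n}e^{-2m/\mu}
 =\tfrac16e^{-2\eta n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_free}
Let $m\ge n$, $\eta\in(0,1]$ and $\mu=2m/(\eta n)$. For every
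$A\in\R^{n\times m}$ and $s\ge0$, the set $K(A,s)$ has a $\Lambda$-PSS with $p$
elements, where
\[
 \Lambda=5\,\eta^{-1/2}\mu^{1/\eta}\qquad\text{and}\qquad
 p\le112\,n\log(\mu)\,e^{2\eta n}P(n,m).
\]
\end{theorem}
\begin{proof}
For each nonzero face $F$ of $\calC$, take a $\frac12\sqrt{\eta/3}$-net of the
vectors that are deep in $F$. It has at most
$(8/\sqrt\eta)^{n+1}\le(64/\eta)^n$ elements. A nonzero face is determined by
its span, which is an intersection of at most $n$ constraint hyperplanes. There
are thus at most $(em/n)^n$ such faces, and at most $(32e\mu)^n\le\mu^{8n}$
pairs consisting of a face and a point of its net.

Let $\mathcal U$ be the union of $N:=\lceil54\,ne^{2\eta n}\log\mu\rceil$
independent copies of $\mathcal R$. Then $|\mathcal U|\le2NP(n,m)$, which is
within the stated bound. For a given pair, the event of Lemma~\ref{lem_random}
fails in every copy with probability at most $\mu^{-9n}$. Hence, with
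probability at least $1-\mu^{-n}\ge1/2$, it occurs in some copy for every pair.
In that case, for every face $F$ and every $u$ deep in $F$, some
$r\in\mathcal U\cap F$ satisfies $u^Tr\ge\frac12\sqrt{\eta/3}$.

Given $g$ with $h(\calC)>0$, apply this to the face of Lemma~\ref{lem_deep} and
to $u=g_F/\|g_F\|$. Since $r\in F$, we obtain
\[
 g^Tr=g_F^Tr\ge\tfrac12\sqrt{\eta/3}\;\mu^{-1/\eta}\,h(\calC).
\]
By Lemma~\ref{lem_dual}, $\mathcal U$ is a $2\sqrt{3/\eta}\,\mu^{1/\eta}$-PSS
for the intersection of $\calC$ with the unit ball. Dropping the last
coordinate gives a polling set for $K(A,s)$ whose constant is $\sqrt2$ times as
large, and $2\sqrt6<5$.
\end{proof}

The proof is a randomized construction that succeeds with probability at least
$1-2^{-n}$. The nets appear only in its analysis. For $m=n$, we obtain the
following transition.

\begin{corollary}
For every $n\ge1$, we have $\Lall(n,n,\lfloor\varphi^n\rfloor)=\infty$. For
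every $b>\varphi$, there is a constant $C_b$ such that
$\Lall(n,n,\lfloor b^n\rfloor)\le C_b$ for all large $n$.
\end{corollary}
\begin{proof}
We have $\Fib_{n+3}-1>\varphi^{n+1}-1\ge\varphi^n$, so the first claim follows
from Corollary~\ref{cor_main}. For the second, choose $\eta\in(0,1]$ with
$e^{2\eta}\varphi<b$, and apply Theorem~\ref{thm_free} with $\mu=2/\eta$ and
$P(n,n)\le\varphi^{n+2}$.
\end{proof}

Consequently, for $n$ constraints, the smallest factor $p\Lambda^2$ in
Theorem~\ref{thm_wcc} that is valid regardless of conditioning is
$\varphi^{n+o(n)}$. This complements the value $\Theta(\kappa^2n^2)$ found in
Corollary~\ref{cor_ind} for moderate $\kappa$.

\section{Conclusion}

We have determined the exact number of directions needed for a $\Lambda$-PSS
whose constant does not depend on the geometry of $m\ge n$ linear constraints.
This number is exponential even for independent constraints, whereas $n$
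directions suffice for linear interpolation. The gap is caused entirely by the
nonnegativity of the coefficients. For small polling sets, we have found the
optimal dependence on dimension and conditioning, which improves the existing
evaluation bound by a factor of $n$.

Our lower bounds concern the $\Lambda$-PSS property, that is, what a single
failed poll certifies. They are not lower bounds on the evaluation complexity
of every derivative-free method. We have not determined the growth of
$\Lind(n,p,\kappa)$ in $\kappa$ for $e^{cn}<p<P(n,n)$, nor the best constant at
$p=P(n,m)$. The practical performance of the polling set~\eqref{eq_box} also
remains to be tested.

\end{document}
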